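# A Square-Root Law for the Density of Successful Receptions in Scheduled Poisson Device-to-Device Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malak, Al-Shalash and Andrews optimized caching for the density of successful receptions (DSR) in a Poisson device-to-device (D2D) network whose transmitters are activated independently of the receivers. For user density $\lambda$, path loss exponent $\alpha>2$ and SINR threshold $T\ge1$, this gives a DSR of $O(\lambda T^{-2/\alpha})$. We determine how much scheduling can add. We keep their one-file caches, equal powers and treatment of interference as noise, and allow Rayleigh, Ricean or Nakagami ($m\ge1$) fading.

For one file and no noise, the best DSR is $\Theta(\lambda T^{-1/\alpha})$. A local rule attains this order, and the upper bound holds even for schedulers that know every location, request and fading gain. Matching bounds also hold for arbitrary noise and arbitrary request distributions. At fixed densities, power control does not raise the order above $T^{-1/\alpha}$ as long as $\log\mathsf{SNR}=O(T^{1/(2\alpha)})$.

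Scheduling also changes what should be cached. When files are served in turn, noise is absent and the transmitter fraction is optimized, caching in proportion to popularity is exactly optimal. For schedulers without fading information, we prove a limit theorem as $T\to\infty$ with a fixed library, fixed densities and $\mathsf{SNR}/\sqrt T\to\infty$. In this limit, sequential service of Zipf$(\gamma_r)$ requests has optimal caching exponent $\gamma_r$ if the scheduler sees the requests, and $2\gamma_r$ if it does not.

## I. Introduction

D2D caching lets a user fetch a file from a nearby device instead of a base station. Its value depends on how many such transfers can share the spectrum. This is decided by what the devices store and by which of them transmit.

Malak, Al-Shalash and Andrews [1] studied the first decision. They split a Poisson point process (PPP) of users at random into transmitters and receivers, and maximized the mean number of successful receptions per unit area. For files served in turn and small noise, they concluded that Zipf$(\gamma_r)$ requests should be flattened to a Zipf caching law with exponent $\gamma_r/(\alpha/2+1)$. They left scheduling as future work. This paper finds the limits of scheduling in their model, and the caching distributions that go with it.

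### A. Related Work

The analysis in [1] rests on the Poisson coverage formula of [2]. Randomized caching has been optimized for related coverage and throughput metrics in [3]–[5], and jointly with random activation in [6]. These works optimize within a prescribed access rule. Ganti and Haenggi [7] showed that the $T^{-2/\alpha}$ decay of coverage persists for general stationary transmitter processes when the receiver is placed independently. A more regular transmitter pattern alone therefore does not change the exponent.

The closest converse that we know is due to Golrezaei, Dimakis and Molisch [8]. They use a protocol model with a common collaboration distance, $M$ files and Zipf exponent $\gamma_r<1$. They bound the number of links per user by $O(M^{-(1-\gamma_r)/(2-\gamma_r)})$ and approach this exponent arbitrarily closely. Their model has no fading, cumulative interference or SINR threshold. Naderializadeh, Kao and Avestimehr [9] showed that caching gives gains under a particular interference-aware scheduler.

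Several of our tools have precedents. Our local rule is a form of the threshold scheduling of [10]. Union bounds over active sets were used for networks with i.i.d. gains and no geometry in [11], [12]. Grouping links into scales is standard in SINR scheduling, where it typically costs a logarithmic factor (see [13]). The block argument in our limit theorem follows the usual method for Euclidean optimization problems [14]. Proportional replication is a classical rule in peer-to-peer networks [15]. To our knowledge, the converses, the limit theorem and their consequences for caching given below are new.

### B. Contributions

All results assume $T\ge1$ and the model of Sect. II.

**Square-root law.** Sect. III gives the optimal single-file DSR within constant factors, for all densities and noise levels. Without noise, the best fraction of users served has the order of the square root of the fraction served in [1].

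**Optimal caching for sequential service.** Sect. IV proves that proportional caching is optimal without noise when the transmitter fraction is also optimized. It also identifies the unique optimizers in a high-threshold, low-noise limit, for schedulers without fading information.

**Power control.** Sect. V extends the upper bound to arbitrary powers below a peak. At fixed densities there is no logarithmic loss if $\log\mathsf{SNR}=O(T^{1/(2\alpha)})$.

**Simultaneous service.** Sect. VI gives the joint optimum of caching and scheduling within constant factors, for every request distribution and noise level.

## II. System Model

Users form a PPP of density $\lambda$ in the plane. Each user is independently a *holder* with probability $\gamma_1$, or a *receiver* with probability $\gamma_2=1-\gamma_1$. A holder caches one file drawn from $p_c$. A receiver requests one file drawn from $p_r$, where $p_r(1)\ge\dots\ge p_r(M)>0$. The holders and receivers of file $i$ are thus independent PPPs with densities

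$$a_i=\lambda\gamma_1p_c(i),\qquad b_i=\lambda\gamma_2p_r(i).$$

In a slot, a set $S$ of holders transmits with unit power. The noise power is $1/\mathsf{SNR}$, and $\mathsf{SNR}=\infty$ is allowed. We say that $x\in S$ *covers* $y$ if

$$h_{xy}|x-y|^{-\alpha}>T\Big(\frac1{\mathsf{SNR}}+\sum_{z\in S\setminus\{x\}}h_{zy}|z-y|^{-\alpha}\Big).\tag{1}$$

A *link* is a pair $(x,y)$ in which $x$ holds the file that $y$ requests. It is *successful* if $x$ covers $y$. A transmitter may serve many receivers.

**Assumption 1.** We have $\alpha>2$ and $T\ge1$. The gains $h_{xy}$ are i.i.d. with mean one, a density bounded by $f_0$, and a finite exponential moment.

This includes Rayleigh, Ricean and Nakagami fading with $m\ge1$. Since $T\ge1$, at most one transmitter covers a receiver.

**Definition 1 (Schedulers and DSR).** A *scheduler* is a possibly randomized choice of $S$ that is jointly stationary with the network. Its DSR is the mean number of successful links per unit area.

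- An *informed* scheduler may use all locations, files, requests and gains.
- A *fading-blind* scheduler may use everything except the gains.

Write $D^+(\mathbf a,\mathbf b)$ and $D(\mathbf a,\mathbf b)$ for the suprema of the DSR over these two classes, so that $D\le D^+$. For one file the arguments are scalars.

As in [1], the *sequential* model gives each file its own slot and adds the receptions over the $M$ slots. The *simultaneous* model serves all files in one slot:

$$\mathsf{DSR_S}=\sum_i D(a_i,b_i),\qquad \mathsf{DSR_G}=D(\mathbf a,\mathbf b).$$

The informed versions use $D^+$.

| Symbol | Meaning |
|---|---|
| $\delta=2/\alpha$ | Exponent of unscheduled coverage |
| $R=(\mathsf{SNR}/T)^{1/\alpha}$ | Range permitted by the noise |
| $\omega=\sum_i a_ib_i$ | Intensity of links on $\mathbb R^2\times\mathbb R^2$ |
| $a_{\max},\ b_{\max}$ | Largest of the $a_i$, largest of the $b_i$ |
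| $d_x$ | Distance from $x\in S$ to the nearest other point of $S$ |

Unless stated otherwise, the positive constants $c,C,C_0,C_1$ depend only on $\alpha$ and the fading law. The constants $c$ and $C$ may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

We use the marking theorem and the multivariate Mecke formula [16]. The latter says that the expected sum of a function over tuples of distinct Poisson points is the integral, against the product intensity, of its expectation with those points added to the process.

## III. DSR for a Single File

We state the lemmas for several files, since later sections need them in that form. Let $\psi(t)=\min\{1,t^\alpha\}$.

**Lemma 1 (Coverage of a fixed set).** In (a) and (b), $S$ is a deterministic, locally finite set with at least two points.

(a) Let $x$ be a point of $S$ nearest to $y\notin S$. The probability that some other point of $S$ covers $y$ is at most $C/T$. Also,

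$$\mathbb P(x\text{ covers }y)\le \frac CT+\psi\Big(\frac{C_1d_x}{T^{1/\alpha}|x-y|}\Big).$$

(b) Suppose that $S$ lies in a square $Q$, and put $A_x(S)=\int_Q\mathbb P(x\text{ covers }y)\,dy$. Then $\sum_{x\in S}A_x(S)\le C_0T^{-\delta}|Q|$.

(c) A scheduler that is independent of the receivers and the gains has DSR at most $Cb_{\max}T^{-\delta}$.

*Proof.* See Appendix A.

Part (c) applies to the transmission strategies of [1]. The next lemma bounds what can be gained by choosing $S$ after seeing the receivers and their channels.

**Lemma 2 (Upper bound).**

$$D^+(\mathbf a,\mathbf b)\le\min\Big\{\sum_i b_i,\ \ \pi\omega R^2,\ \ e\sqrt{C_0\,\omega T^{-\delta}}+4C_0\,b_{\max}T^{-\delta}\Big\}.$$

*Proof.* See Appendix B.

**Lemma 3 (A local rule).** Let $\omega>0$. Activate a holder exactly when some receiver within distance $r$ requests its file. For a suitable $r$, the DSR is at least

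$$c\min\{\omega/a_{\max},\ \omega R^2,\ \sqrt\omega\,T^{-1/\alpha}\}.$$

For one file, another choice of $r$ gives at least $c\min\{bT^{-\delta},abR^2\}$. Both bounds hold even if each receiver listens only to the nearest holder of its file.

*Proof.* See Appendix C.

**Theorem 1 (Arbitrary noise).** For one file, all $a,b>0$ and all $\mathsf{SNR}\in(0,\infty]$,

$$D(a,b)\asymp D^+(a,b)\asymp\min\big\{b,\ \ abR^2,\ \ bT^{-2/\alpha}+\sqrt{ab}\,T^{-1/\alpha}\big\}.\tag{2}$$

*Proof.* Lemma 2 gives the upper bound. For the lower bound, take the larger of the two bounds in Lemma 3 and use $bT^{-\delta}\le b$. ∎

**Corollary 1 (Square-root law).** For one file and either class of schedulers, the DSR optimized over $\gamma_1$ is $\asymp\lambda\min\{\lambda R^2,T^{-1/\alpha}\}$.

*Proof.* Put $a=\lambda\gamma_1$ and $b=\lambda\gamma_2$ in (2). The upper bound holds for all $\gamma_1$, and $\gamma_1=1/2$ attains its order. ∎

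For Rayleigh fading without noise, the optimum in [1] is $\lambda/\beta$, where

$$\beta=1+T^\delta\int_{T^{-\delta}}^\infty\frac{du}{1+u^{\alpha/2}}\asymp T^\delta .$$

The scheduled optimum is therefore $\asymp\lambda/\sqrt\beta$.

Bounds within constant factors do not identify an optimal caching distribution. For that we need a limit.

**Theorem 2 (High-threshold limit).** There is a constant $\kappa\in(0,\infty)$, depending only on $\alpha$ and the fading law, with the following property. Fix $M$, and let $T\to\infty$ with $\mathsf{SNR}/\sqrt T\to\infty$. Then the fading-blind optimum satisfies

$$T^{1/\alpha}D(\mathbf a,\mathbf b)\longrightarrow\kappa\sqrt\omega,$$

uniformly for $(\mathbf a,\mathbf b)$ in bounded sets. For Rayleigh fading, $\kappa\ge0.638\sqrt{\sin(\pi\delta)/(\pi\delta)}$.

*Proof.* See Appendix D.

**Discussion.** The exponent has a simple interpretation. Links shorter than $r$ have density $\pi abr^2$. Each needs a quiet region of area about $T^\delta r^2$. These two constraints balance at density $\sqrt{ab}\,T^{-\delta/2}$. Lemma 2 shows that selecting longer links whose interferers happen to be in deep fades does not improve on (2).

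## IV. Optimizing the DSR of the Sequential Model

Summing (2) over the files gives $\mathsf{DSR_S}$ within constant factors for every $p_c$ and every noise level. Without noise, the joint optimization over $\gamma_1$ and $p_c$ posed in [1] has an exact answer for $p_c$.

**Theorem 3 (No noise).** Let $\mathsf{SNR}=\infty$. For every $T\ge1$ and every $p_r$,

$$\sup_{\gamma_1,\,p_c}\mathsf{DSR_S}=\sup_{\gamma_1}\ \mathsf{DSR_S}\big|_{p_c=p_r}=\lambda\sup_{0<\gamma<1}D(\gamma,1-\gamma)\asymp\lambda T^{-1/\alpha}.$$

The same holds for informed schedulers, with $D^+$ in place of $D$.

*Proof.* See Appendix E.

A fading-blind scheduler may know where the receivers are but not what they request. Call it *request-blind*. In slot $i$, each covered receiver then wants file $i$ with probability $p_r(i)$, independently of the schedule. The best sequential DSR is therefore

$$\mathsf{DSR_B}=\sum_i p_r(i)\,D(a_i,\lambda\gamma_2).$$

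**Theorem 4 (Optimal caching at high thresholds).** Fix $\lambda$, $M$ and $p_r$. Let $T\to\infty$ with $\mathsf{SNR}/\sqrt T\to\infty$. For fading-blind schedulers, uniformly in $(\gamma_1,p_c)$,

$$T^{1/\alpha}\mathsf{DSR_S}\to\kappa\lambda\sqrt{\gamma_1\gamma_2}\sum_i\sqrt{p_r(i)p_c(i)},\tag{3}$$

$$T^{1/\alpha}\mathsf{DSR_B}\to\kappa\lambda\sqrt{\gamma_1\gamma_2}\sum_i p_r(i)\sqrt{p_c(i)}.\tag{4}$$

Any choice that attains a fraction $1-o(1)$ of the optimum has $\gamma_1\to1/2$. Its caching distribution converges to

$$p_c(i)=p_r(i)\ \text{ for }\mathsf{DSR_S},\qquad p_c(i)=\frac{p_r(i)^2}{\sum_jp_r(j)^2}\ \text{ for }\mathsf{DSR_B}.$$

*Proof.* See Appendix E.

For Zipf$(\gamma_r)$ requests, the limiting caching exponents are $\gamma_r$ and $2\gamma_r$. Neither depends on the path loss or the fading, and neither flattens the requests.

By (3), a distribution $p_c$ retains the fraction $\sum_i\sqrt{p_r(i)p_c(i)}$ of the limiting optimum. For example, let $\alpha=4$ and $\gamma_r=3/2$. The rule of [1] then has exponent $1/2$ and retains

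$$\frac{\sum_{i\le M}i^{-1}}{\big(\sum_{i\le M}i^{-3/2}\,\sum_{i\le M}i^{-1/2}\big)^{1/2}}=\Theta(M^{-1/4}\log M).$$

So a cache placement designed for the unscheduled network can lose an arbitrarily large factor in the scheduled one.

## V. An Upper Bound on the DSR with Power Control

Now let an informed scheduler also assign each active holder a power $P_x\in(0,1]$. The terms of (1) are weighted accordingly.

**Theorem 5.** Let $\mathsf{SNR}<\infty$ and $\Lambda=\log(2+\omega\,\mathsf{SNR}^{2\delta})$. Every stationary informed scheduler with power control has DSR at most

$$C\Big(\sqrt\omega\,T^{-1/\alpha}+b_{\max}T^{-2/\alpha}\Lambda^2+\omega\,\mathsf{SNR}^{\delta}e^{-cT}\Big).\tag{5}$$

In particular, if the densities are fixed and $T\to\infty$ with $\log\mathsf{SNR}=O(T^{1/(2\alpha)})$, the DSR is $O(T^{-1/\alpha})$.

*Proof.* See Appendix F.

If also $\mathsf{SNR}\ge\sqrt T$, then $R^2\ge T^{-1/\alpha}$, and Lemma 3 attains this order. In that range, full channel knowledge and power control together gain only a constant factor over the local rule.

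## VI. Simultaneous Transmissions of Different Files

Let $F(k)=\sum_{i\le k}p_r(i)$.

**Theorem 6 (Arbitrary requests and noise).** For equal powers and either class of schedulers,

$$\sup_{\gamma_1,\,p_c}\mathsf{DSR_G}\asymp\lambda\max_{1\le k\le M}\min\Big\{F(k),\ \ T^{-1/\alpha}\sqrt{p_r(k)},\ \ \lambda R^2p_r(k)\Big\}.\tag{6}$$

The order is attained by $\gamma_1=1/2$, uniform caching of the $k$ most popular files for a maximizing $k$, and the rule of Lemma 3.

*Proof.* See Appendix G.

**Corollary 2 (Zipf requests).** Let $0\le\gamma_r<1$, $\mathsf{SNR}=\infty$ and $1\le T^\delta\le M^{1-\gamma_r}$. With constants that also depend on $\gamma_r$,

$$\sup_{\gamma_1,\,p_c}\mathsf{DSR_G}\asymp\lambda\,(MT^{\delta})^{-\frac{1-\gamma_r}{2-\gamma_r}}.$$

*Proof.* We have $F(k)\asymp(k/M)^{1-\gamma_r}$ and $p_r(k)\asymp F(k)/k$. The first entry of the minimum in (6) increases with $k$, and the second does not. They are comparable at $k\asymp(M^{1-\gamma_r}T^{-\delta})^{1/(2-\gamma_r)}$, a value in $[1,M]$. ∎

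Thus the protocol-model exponent of [8] holds in the SINR model with no slack, even with multicast and full channel knowledge. By Lemma 1(c), the unscheduled DSR is only $O(\lambda M^{\gamma_r-1}T^{-\delta})$.

**Corollary 3.** Under the assumptions of Theorem 4, the fading-blind optimum satisfies

$$T^{1/\alpha}\sup_{\gamma_1,\,p_c}\mathsf{DSR_G}\to\tfrac12\kappa\lambda\sqrt{p_r(1)}.$$

The limit is attained by $\gamma_1=1/2$ and caching only file 1.

*Proof.* Apply Theorem 2 and maximize $\omega=\lambda^2\gamma_1\gamma_2\sum_ip_c(i)p_r(i)$. ∎

## VII. Discussion

**Size of the gain.** Take Rayleigh fading, $\alpha=4$ and no noise. The sequential optimum in [1] is

$$\frac{\lambda}{1+\sqrt T\arctan\sqrt T}\sim\frac2\pi\lambda T^{-1/2}.$$

Theorems 2 and 4 give a scheduled DSR of at least $(0.254-o(1))\lambda T^{-1/4}$. The gain therefore exceeds $0.39\,T^{1/4}$ for all sufficiently large $T$.

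**Fraction of transmitters.** Without noise, the unscheduled optimum is approached as $\gamma_1\to0$. In Theorem 4 the optimal fraction tends to $1/2$, because each additional holder gives the scheduler another chance to find a short link.

**Noise conditions.** The relation $T=\mathsf{SNR}/2$, used in Fig. 3(a) of [1], satisfies the conditions of Theorems 2, 4 and 5 as $T\to\infty$.

## VIII. Conclusions

For $T\ge1$, we have determined within constant factors how far equal-power scheduling can raise the DSR in the model of [1]. Without noise, the sequential optimum rises from order $\lambda T^{-2/\alpha}$ to order $\lambda T^{-1/\alpha}$, and proportional caching is optimal when $\gamma_1$ is optimized with it.

We have not evaluated $\kappa$, although the limiting optimizers do not depend on it. Our bounds do not address joint transmission, interference cancellation or caches holding several files.

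## Appendix

### A. Proof of Lemma 1

Noise only reduces coverage, so we omit it.

(a) Order $S$ by distance from $y$, and let $h_1,h_2,\dots$ be the corresponding gains. The $j$th point covers $y$ only if $h_j>T(h_1+\dots+h_{j-1})$. Let

$$G(u)=\sum_{n\ge1}\mathbb P(h_1+\dots+h_n\le u).$$

The density bound gives $G(u)\le\sum_{n\ge1}(f_0u)^n/n!\le Cu$ for $u\le1$. The renewal function $1+G$ is subadditive, so $G(u)\le Cu$ for $u>1$ as well. Hence the points with $j\ge2$ cover $y$ with total probability at most $\mathbb E\,G(h/T)\le C/T$.

Put $r=|x-y|$. Some other transmitter lies within $r+d_x$ of $y$. For independent gains, $\mathbb P(h'<uh)\le f_0u$. Therefore

$$\mathbb P(x\text{ covers }y)\le\min\{1,\ f_0(1+d_x/r)^\alpha/T\}.$$

Since $(1+t)^\alpha\le2^\alpha(1+t^\alpha)$, the claim follows with $C_1=2f_0^{1/\alpha}$.

(b) We have $\int_{\mathbb R^2}\psi(u/|v|)\,dv=\pi u^2/(1-\delta)$. Integrating (a) over $Q$ gives

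$$\sum_xA_x(S)\le C|Q|/T+CT^{-\delta}\sum_xd_x^2.$$

The open discs $B(x,d_x/2)$ are disjoint and lie in the concentric square of three times the side of $Q$. Hence $\sum_xd_x^2\le36|Q|/\pi$. Finally, $T^{-1}\le T^{-\delta}$.

(c) A stationary set $S$ is almost surely empty or infinite. The same discs are disjoint, so for every square $Q$,

$$\mathbb E\sum_{x\in S\cap Q}d_x^2\le\frac4\pi|Q|.\tag{7}$$

By (a), (7) and the integral in (b), a fixed location is covered with probability at most $CT^{-\delta}$. By independence, the DSR is at most $b_{\max}$ times this probability. ∎

### B. Proof of Lemma 2

The first bound counts all receivers. For the second, a successful link has $|x-y|<h_{xy}^{1/\alpha}R$. Such links have density $\pi\omega R^2\,\mathbb E h^\delta\le\pi\omega R^2$.

For the third bound, fix a scheduler, a length $\ell$ and a square $Q$. Let $N$ count the successful links of length at most $\ell$ with both ends in $Q$, and let $S'$ be the set of their transmitters. By stationarity and monotone convergence,

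$$\mathrm{DSR}=\lim_{\ell\to\infty}\ \lim_{|Q|\to\infty}\mathbb EN/|Q|.$$

If $|S'|=1$, then $N$ is at most the largest number of receivers within distance $\ell$ of a holder in $Q$. The sum of the squares of these numbers has mean $O(|Q|)$. This case therefore contributes $O(|Q|^{1/2})$ to $\mathbb EN$, and it suffices to bound $N'=N\mathbf 1\{|S'|\ge2\}$.

Let $U$ be a set of holders in $Q$. For $x\in U$, let $n_x(U)$ count the receivers in $Q$ that $x$ would serve if exactly $U$ were active and there were no noise. Removing interferers preserves success. Hence $n_x(S')\ge1$ for every $x\in S'$, and $N\le\sum_{x\in S'}n_x(S')$. For any $\zeta>1$, it follows that

$$\zeta^{N'}\le1+\sum_{|U|\ge2}\ \prod_{x\in U}\zeta^{n_x(U)}\mathbf 1\{n_x(U)\ge1\}.\tag{8}$$

The right side does not involve the scheduler.

Condition on the holders and fix $U$ with $|U|=k\ge2$. Mark each receiver with its request and its gains. At most one point of $U$ covers it. By the marking theorem, the $n_x(U)$ are independent Poisson variables with means $b_{i(x)}A_x(U)$, where $i(x)$ is the file of $x$ and $A_x$ is computed without noise.

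A Poisson variable $n$ of mean $u$ satisfies

$$\mathbb E[\zeta^n;\,n\ge1]=e^{(\zeta-1)u}(1-e^{-\zeta u})\le\zeta u\,e^{(\zeta-1)u}.$$

Put $A=C_0T^{-\delta}|Q|$. Lemma 1(b) gives $\sum_xA_x(U)\le A$, so $\prod_xA_x(U)\le(A/k)^k\le A^k/k!$. The conditional mean of the term for $U$ in (8) is thus at most

$$e^{(\zeta-1)b_{\max}A}\,\frac{(\zeta A)^k}{k!}\prod_{x\in U}b_{i(x)}.$$

The Mecke formula gives $\mathbb E\sum_{|U|=k}\prod_{x\in U}b_{i(x)}=(\omega|Q|)^k/k!$. Since $\sum_{k\ge0}t^k/(k!)^2\le e^{2\sqrt t}$, we obtain

$$\mathbb E\,\zeta^{N'}\le\exp\Big((\zeta-1)b_{\max}A+2\sqrt{\zeta\omega|Q|A}\Big).$$

Take $\zeta=e^2$. Jensen's inequality gives

$$\mathbb EN'\le\tfrac12(e^2-1)\,b_{\max}A+e\sqrt{\omega|Q|A}.$$

Divide by $|Q|$ and use $(e^2-1)/2<4$. ∎

### C. Proof of Lemma 3

The active set has density at most $n=\min\{\sum_ia_i,\ \pi\omega r^2\}$. Suppose that, for some $\varepsilon\in(0,1/\pi)$,

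$$a_{\max}r^2\le\varepsilon,\qquad nT^\delta r^2\le\varepsilon,\qquad r^2\le\varepsilon R^2.\tag{9}$$

Add a receiver of file $i$ at the origin and a holder of file $i$ at $x$, where $|x|\le r$. The added holder is active. Let $S_0$ be the active set before the additions, and put $s=T^{1/\alpha}r$. The added link can fail only if one of three events occurs.

1. Another holder of file $i$ lies within $r$ of the origin. This has probability at most $\pi\varepsilon$. If it does not occur, then $x$ is the nearest holder of the file, and the interferers are exactly $S_0$.
2. The set $S_0$ meets $B(0,s)$. This has probability at most $\pi ns^2\le\pi\varepsilon$.
3. The gain of the link is at most $s^\alpha(I+1/\mathsf{SNR})$, where $I$ is the interference from $S_0\setminus B(0,s)$.

For the third event, $\mathbb E[s^\alpha I]\le2\pi ns^2/(\alpha-2)\le C\varepsilon$ and $s^\alpha/\mathsf{SNR}=(r/R)^\alpha\le\varepsilon$. The gain is independent of $I$ and has bounded density, so this event has probability at most $C\varepsilon$.

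Fix $\varepsilon$ so that the three probabilities sum to at most $1/2$. By the Mecke formula, the DSR is at least $\pi\omega r^2/2$. The choice

$$r^2=\varepsilon\min\{1/a_{\max},\ R^2,\ (\omega T^\delta)^{-1/2}\}$$

satisfies (9) and gives the first claim. For one file, $r^2=\varepsilon\min\{T^{-\delta}/a,\ R^2\}$ also satisfies (9) and gives the second. ∎

### D. Proof of Theorem 2

First fix $(\mathbf a,\mathbf b)$. If $\omega=0$, there are no links. Otherwise, measure lengths in units of $(\omega T^{-\delta})^{-1/4}$. In these units:

- all densities are $O(T^{\delta/2})$, and $\sum_ia_ib_i=T^\delta$;
- the noise power is $\sigma^2=O(\sqrt T/\mathsf{SNR})\to0$.

Let $D_T$ be the optimal DSR in these units. We must show that $D_T\to\kappa$.

The *size* of a link is $\rho=T^{1/\alpha}|x-y|$. For a holder of file $i$, the squared sizes of its links form a Poisson process on the half-line with rate $m_i=\pi b_iT^{-\delta}\to0$. Also $\sum_ia_im_i=\pi$.

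**Step 1: Large links.** Fix $K>0$. We show that successful links of size greater than $K$ have density at most $C/K^2+o(1)$, uniformly over fading-blind schedulers.

Condition on everything except the gains and apply Lemma 1(a). The terms $C/T$ contribute at most $C\sum_ib_i/T=o(1)$. What remains is the mean, per unit area, of

$$\sum_{x\in S}\ \sum_{\text{links of }x:\ \rho>K}\psi(C_1d_x/\rho).$$

Let $N_x(u)$ count the links of $x$ with $K^2<\rho^2\le u$. Put $\eta=2/K^2$ and $Z_x=\sup_{u\ge0}(N_x(u)-\eta u)\ge0$. The inner sum is at most

$$\int_0^1N_x(C_1^2d_x^2\,t^{-\delta})\,dt\le Z_x+\frac{\eta\,C_1^2d_x^2}{1-\delta}.$$

By (7), the last term contributes at most $C/K^2$.

The variable $Z_x$ does not depend on the schedule. For a holder of file $i$ with $m_i>0$, it has the law of $(Z-2)^+$, where $Z=\sup_{v\ge0}(\Pi(v)-\eta v)$ and $\Pi$ is a Poisson process of rate $m_i$.

For large $T$ we have $\theta:=\log(\eta/m_i)\ge1$, so $m_i(e^\theta-1)\le\theta\eta$. Hence $e^{\theta(\Pi(v)-\eta v)}$ is a supermartingale, and the maximal inequality gives $\mathbb P(Z>t)\le e^{-\theta t}$. It follows that $\mathbb EZ_x\le(m_i/\eta)^2$. Summed over all holders, active or not, the $Z_x$ contribute at most

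$$\eta^{-2}\sum_ia_im_i^2\le\pi\eta^{-2}\max_im_i=o(1).$$

**Step 2: A finite window.** Let $\mathcal L_T$ be the set of links of size at most $K$ whose transmitter lies in $Q_L=[0,L]^2$. Define

$$H_T=\max_U\sum_{(x,y)\in\mathcal L_T:\ x\in U}\mathbb P_h\Big(h_x\rho_{xy}^{-\alpha}>\sum_{z\in U\setminus\{x\}}h_z|z-y|^{-\alpha}\Big).\tag{10}$$

Here $U$ ranges over the subsets of the transmitters of $\mathcal L_T$, and $\mathbb P_h$ averages over independent gains.

Let $\mathcal L$ be a PPP of pairs $(x,\rho)$ on $Q_L\times[0,K]$ with intensity $2\pi\rho\,d\rho\,dx$. Define $H$ from $\mathcal L$ by (10), with $y=x$, and put $V(L,K)=\mathbb EH$. This function depends only on $\alpha$ and the fading law, and $V(L,K)\le\pi K^2L^2$.

We claim that $\mathbb EH_T\to V(L,K)$. Consider the $k$th factorial moment measure of the pairs $(x,\rho)$ arising from $\mathcal L_T$. By the Mecke formula, tuples with $2k$ distinct endpoints contribute exactly the $k$-fold product of the intensity of $\mathcal L$.

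Every other tuple forms a graph with a connected component on $v\ge3$ vertices. Integrating along a spanning tree, a component on $v$ vertices contributes a factor

$$O\big(T^{\delta v/2}\,T^{-\delta(v-1)}\big)=O\big(T^{\delta(1-v/2)}\big).$$

This is bounded for $v=2$ and tends to zero for $v\ge3$. So all factorial moment measures converge to those of $\mathcal L$. By the method of moments, the pairs converge in distribution to $\mathcal L$. Moreover, $\mathbb E|\mathcal L_T|^2$ stays bounded.

The displacements $|x-y|\le KT^{-1/\alpha}$ tend to zero. Since the gains have a density, (10) is continuous at every limiting configuration with distinct transmitters and positive sizes. Hence $H_T\to H$ in distribution. The bound $H_T\le|\mathcal L_T|$ gives uniform integrability, which proves the claim.

**Step 3: Upper bound.** For any fading-blind scheduler, take $U$ to be the active transmitters of $\mathcal L_T$. Removing the noise and all other interferers shows that $\mathcal L_T$ contains at most $\mathbb EH_T$ successful links on average. By stationarity, links have the same density whether they are counted at their transmitters or at their receivers.

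Put $\kappa_K=\limsup_{L\to\infty}V(L,K)/L^2$. Steps 1 and 2 give

$$\limsup_TD_T\le\kappa_K+C/K^2.\tag{11}$$

**Step 4: Lower bound.** Place translates of $Q_L$ on a square grid of period $L+w$, with a uniform random shift. In each translate, activate a maximizing set in (10). This is a stationary fading-blind scheduler.

Once $KT^{-1/\alpha}<w/2$, the link sets of different squares are independent given the shift. A receiver of one square is then at distance at least $w/2$ from every other square. The transmitters of links of size at most $K$ have density at most $\pi K^2$. Given the links of one square, the mean interference from the others at any of its receivers is therefore at most $CK^2w^{2-\alpha}$.

By the density bound on the direct gain, this interference and the noise reduce each probability in (10), on average, by at most $f_0K^\alpha(CK^2w^{2-\alpha}+\sigma^2)$. Hence

$$D_T\ge\frac{\mathbb EH_T-CK^{\alpha+2}L^2(K^2w^{2-\alpha}+\sigma^2)}{(L+w)^2}.$$

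Let $T\to\infty$, and then let $L\to\infty$ with $w=\sqrt L$. We obtain

$$\liminf_TD_T\ge\kappa_K.\tag{12}$$

**Step 5: Conclusion.** Letting $K\to\infty$ in (11) and (12) shows that $D_T\to\kappa:=\sup_K\kappa_K$. This constant depends only on $\alpha$ and the fading law. It is positive and finite by Theorem 1.

The function $D$ is nondecreasing in each $a_i$ and $b_i$, since a scheduler can thin the users at random and ignore those removed. The limit $\kappa\sqrt\omega$ is continuous. Bounding $D$ between its values at neighbouring points of a finite grid therefore gives uniform convergence on bounded sets.

For Rayleigh fading, put $C_\delta=\pi\delta/\sin(\pi\delta)$ and let $U$ contain all points of $\mathcal L$. Against a Poisson field of interferers of density $\pi K^2$ in the whole plane, a link of size $\rho$ succeeds with probability $\exp(-\pi^2K^2C_\delta\rho^2)$. With $t=\pi K^2\sqrt{C_\delta}$, we get

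$$\kappa\ge\int_0^K2\pi\rho\,e^{-\pi^2K^2C_\delta\rho^2}d\rho=\frac{1-e^{-t^2}}{t\sqrt{C_\delta}}.$$

Taking $t=1.12$ gives the stated bound. ∎

### E. Proofs of Theorems 3 and 4

*Theorem 3.* Without noise, dilating the plane leaves (1) unchanged and preserves each class of schedulers. Hence $D(ta,tb)=tD(a,b)$ for all $t>0$. Put $D^*=\sup_\gamma D(\gamma,1-\gamma)$. For every $\gamma_1$ and $p_c$,

$$\sum_iD(a_i,b_i)\le D^*\sum_i(a_i+b_i)=\lambda D^*.$$

If $p_c=p_r$, then $(a_i,b_i)=\lambda p_r(i)\,(\gamma_1,\gamma_2)$, so the sum equals $\lambda D(\gamma_1,\gamma_2)$. Its supremum over $\gamma_1$ is $\lambda D^*$. Corollary 1 gives the order of $D^*$. The proof for $D^+$ is identical. ∎

*Theorem 4.* Apply Theorem 2 to each summand to obtain (3) and (4). The Cauchy–Schwarz inequality gives

$$\sum_i\sqrt{p_r(i)p_c(i)}\le1,\qquad\sum_ip_r(i)\sqrt{p_c(i)}\le\Big(\sum_ip_r(i)^2\Big)^{1/2}.$$

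Equality holds exactly when $p_c=p_r$ and $p_c\propto p_r^2$, respectively. The factor $\sqrt{\gamma_1\gamma_2}$ is maximized only at $\gamma_1=1/2$. The convergence is uniform on a compact parameter set, and each limit is continuous with a unique maximizer. Asymptotically optimal choices therefore converge to that maximizer. ∎

### F. Proof of Theorem 5

Assume $\omega>0$ and put $\nu=\omega T^{-\delta}$. The *faded size* of a link is $s=(T/h_{xy})^{1/\alpha}|x-y|$, so that its received power is $P_xTs^{-\alpha}$. Since $P_x\le1$, success requires $s<\mathsf{SNR}^{1/\alpha}$.

A holder of file $i$ has a Poisson number of links with $s\le u$, with mean

$$v_i(u)=\pi b_iT^{-\delta}u^2\,\mathbb Eh^\delta\le\pi b_iT^{-\delta}u^2.$$

Two kinds of links can be counted whether or not they succeed.

- Links with $s\le\nu^{-1/4}$ have density at most $\pi\sqrt\nu$.
- Links with $h_{xy}>T$ and $s<\mathsf{SNR}^{1/\alpha}$ have density $\pi\nu\,\mathsf{SNR}^\delta\,\mathbb E[h^\delta;h>T]\le C\omega\,\mathsf{SNR}^\delta e^{-cT}$.

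Every other successful link has $|x-y|\le s$. Assign it to *class* $k\ge1$ if $u/2<s\le u$, where $u=2^k\nu^{-1/4}$. Only classes with $k\le C\Lambda$ occur.

Fix $k$ and a square $Q$ of side $u$. Call a link a *candidate* if its transmitter lies in $Q$ and $s\le u$. The mean number of candidates is at most $m:=\pi\nu u^4=\pi16^k$.

Let $J$ be the number of transmitters in $Q$ with a successful link of class $k$. Let $W$ be the largest number of candidates that share a transmitter. At most $JW$ successful links of class $k$ start in $Q$.

**Bound on $J$.** Suppose that $J\ge n$. Choose successful class-$k$ links $(x_1,y_1),\dots,(x_n,y_n)$ with distinct transmitters in $Q$, ordered by nonincreasing power. Their receivers are distinct because $T\ge1$, and $|x_l-y_j|\le3u$ for all $l,j$. Since $P_{x_l}\ge P_{x_j}$ for $l<j$, the success of link $j$ implies

$$\sum_{l<j}h_{x_ly_j}<(3u/s_j)^\alpha\le6^\alpha.$$

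These cross gains are independent of one another and of the direct gains that define candidates. With $q=\mathbb Ee^{-h}<1$, the event $\sum_{l<j}h_{x_ly_j}<6^\alpha$ has probability at most $e^{6^\alpha}q^{j-1}$. The Mecke formula, applied to ordered tuples of candidates with distinct endpoints, gives

$$\mathbb P(J\ge n)\le\big(m\,e^{6^\alpha}q^{(n-1)/2}\big)^n.$$

This is at most $2^{-n}$ for $n\ge Ck$. Hence $\mathbb EJ^2\le Ck^2$.

**Bound on $W$.** Put $v=\max_iv_i(u)$. Summing over the holders in $Q$ gives

$$\mathbb Ee^W\le1+u^2\sum_ia_i\big(e^{(e-1)v_i(u)}-1\big)\le1+2me^{2v}.$$

So $\mathbb P(W>t)\le(1+2me^{2v})e^{-t}$, and $\mathbb EW^2\le C(k+v)^2$.

By the Cauchy–Schwarz inequality, successful links of class $k$ have density at most

$$Ck(k+v)/u^2\le Ck^24^{-k}\sqrt\nu+Ck\,b_{\max}T^{-\delta}.$$

Summing over $k\le C\Lambda$ proves (5). In the stated limit, $\Lambda^2=O(T^{1/\alpha})$, and the last term of (5) decays faster than any power of $T$. ∎

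### G. Proof of Theorem 6

Put $\varphi(u)=\min\{T^{-1/\alpha}\sqrt u,\ \lambda R^2u\}$, with $\varphi(0)=0$. Set $F(0)=0$ and $p_r(M+1)=0$.

For the lower bound, take $\gamma_1=1/2$ and $p_c$ uniform on $\{1,\dots,k\}$. Then

$$\omega=\frac{\lambda^2F(k)}{4k}\ge\frac{\lambda^2p_r(k)}4,\qquad\frac\omega{a_{\max}}=\frac{\lambda F(k)}2.$$

Lemma 3 gives a DSR of at least $c\lambda\min\{F(k),\varphi(p_r(k))\}$.

For the upper bound, fix any $\gamma_1$, $p_c$ and informed scheduler, and let $0\le j\le M$. Files $1,\dots,j$ contribute at most $\lambda F(j)$. For the other files, apply Lemma 2 with $b_1,\dots,b_j$ set to zero, treating the omitted receivers as part of the scheduler's randomization. Then $\omega\le\lambda^2p_r(j+1)$ and $b_{\max}\le\lambda p_r(j+1)$. Since $uT^{-\delta}\le\sqrt u\,T^{-1/\alpha}$ for $u\le1$,

$$\mathrm{DSR}\le C\lambda\big[F(j)+\varphi(p_r(j+1))\big].\tag{13}$$

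Let $k\ge1$ be the first index with $F(k)\ge\varphi(p_r(k+1))$. It exists because $k=M$ qualifies, and it satisfies $F(k-1)\le\varphi(p_r(k))$. Applying (13) with $j=k$ and with $j=k-1$ gives

$$\mathrm{DSR}\le2C\lambda\min\{F(k),\varphi(p_r(k))\}.\qquad∎$$
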